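# SHARP RATES FOR SIGNAL STRENGTH ESTIMATION IN NEGATIVE BINOMIAL PSEUDOTIME MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postmortem studies observe each donor once, so the progression of a disease has to be described along a latent pseudotime. Growth rates are meaningful only if the scale of this variable can be recovered. For a linear Gaussian simplification of their B-BIND model, Agrawal et al. proved that the signal strengths, the mean squares of the growth rates and of the pseudotimes, are consistently estimable when the numbers $D$ of donors and $N$ of features both diverge. They left open the rate and the generalized linear case. We treat both questions in the negative binomial model, with i.i.d. pseudotimes of unknown law and with unknown means and shapes in a fixed compact subset of $(0,\infty)$. The mean squared growth rate is assumed bounded below. If the support of pseudotime contains both ends of $[0,1]$, the model is identifiable up to time reversal, and the signal strengths are strongly consistently estimable as $D\to\infty$, even from one feature. Under a doubling condition of exponent $\alpha\ge1$ at the two ends, we determine the minimax rate, up to constants, for every $N$ and all large $D$. For $\alpha=1$ it is $(\log D)^{-2}$ when $N\le\log D$, then $N^{-1/2}\{\log(eD/\sqrt N)\}^{-3/2}$ up to $N=D^2$, and $1/D$ afterwards. The same rate is minimax in the rank-one linear model when $N\ge\log D$.

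*Keywords and phrases:* Pseudotime, noisy matrix factorization, identifiability, overdispersion, minimax rates.

## 1. Introduction.

Many biological processes are known only through measurements on different individuals, each caught at an unknown stage. Pseudotime models represent that stage by a latent number and express every measurement as a function of it. Stretching the latent axis while shrinking the growth rates leaves the data unchanged, so a normalization is required. In the study of a disease, it is natural to let pseudotime run from 0, the healthy state, to 1, the end stage. A growth rate is then the log fold change of a marker over the whole disease.

Agrawal et al. (2024) use this normalization in B-BIND, a negative binomial model of Alzheimer's pathology. Their theory concerns a rank-one linear Gaussian surrogate. In their Proposition 2 they show that the sizes of the growth-rate vector and of the pseudotime vector can be estimated separately, with almost sure convergence, when both $N$ and $D$ diverge. They also state that the double limit is necessary. Their discussion asks for explicit rates and for an extension to generalized linear models.

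Here we work with the count model itself. Its $3N$ coefficients and the law of pseudotime are all unknown. For bounded, nondegenerate coefficients and i.i.d. pseudotimes that reach both ends of $[0,1]$, we show that the double limit is not needed in this model. Under a doubling condition at the two ends, we obtain upper and lower bounds that match for every $N$, with no logarithmic gap.

### 1.1. *Relation to prior work.*

The closest result is Proposition 2 of Agrawal et al. (2024), which complements the subspace bounds of Cai and Zhang (2018). For generalized latent factor models with both dimensions large, Chen, Li and Zhang (2020) and Huang and Gu (2026) recover the factors up to scale or under moment normalizations. A scale defined by the support is a different target, because it is governed by the few most extreme donors.

With a fixed number of binary features and an unknown latent law, Cui and Xu (2026) show that exact identifiability fails generically. Moran and Krishnan (2026) obtain identification results for negative binomial factor models from anchor features. Without a restriction on the mixing law, a negative binomial mixture can be rewritten with a different shape (see Powers and Xu, 2025). We use the beta–gamma identity behind this ambiguity to estimate the shape when the means are bounded away from zero and infinity.

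Endpoint estimation under additive Gaussian noise of fixed, known variance was studied by Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021). Their upper bounds are of order $(\log D)^{-1/2}$, up to iterated logarithms. Meister (2006) estimates supports from high moments, as we do in Theorem 1. In our problem the noise is not additive, its law is unknown, and its effective size varies with $N$.

Several of our tools are borrowed. Locating an extreme value through polynomial weights goes back to Lasserre (2011), and de Klerk, Hess and Laurent (2017) obtain an error inversely quadratic in the degree from Jackson kernels. The pairing of polynomial estimators with moment-matching lower bounds follows, among others, Wu and Yang (2019). We also use a one-step correction of a quadratic functional (Bickel and Ritov, 1988) and a likelihood inequality familiar from low-rank estimation (Davenport et al., 2014).

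### 1.2. *Organization.*

Section 2 describes the model. Section 3 states and interprets the results, and Section 4 discusses their limitations. The Appendix contains all proofs.

## 2. Model description.

The pseudotimes $t_1,\dots,t_D$ are i.i.d. from an unknown law $G$ on $[0,1]$. Given the pseudotimes, the counts $X_d^n$, $n\le N$, $d\le D$, are independent, with

$$
\mathbb P(X_d^n=x\mid t_d=t)=\frac{(A_n)_x}{x!}\,\frac{A_n^{A_n}\mu_n(t)^x}{(A_n+\mu_n(t))^{A_n+x}},\qquad \mu_n(t)=e^{\rho_n(t)},\quad \rho_n(t)=a_n+\beta_nt. \tag{1}
$$

Here $(A)_k=A(A+1)\cdots(A+k-1)$. This is the B-BIND likelihood, with layers and markers merged into one index and $\log A_n$ absorbed into the intercept. The shapes $A_n$ need not be integers.

For $x,y\in\mathbb R^N$ we use the normalized inner product $\langle x,y\rangle=N^{-1}\sum_nx_ny_n$ and its norm $\|\cdot\|$. Put

$$
B=\|\beta\|^2,\qquad T=\frac1D\sum_dt_d^2,\qquad T'=\frac1D\sum_d(1-t_d)^2 .
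$$

Thus $B$ and $T$ are the signal strengths $\bar\beta_N^2$ and $\bar t_D^2$ of Agrawal et al. The *reflection* $(a,\beta,t)\mapsto(a+\beta,-\beta,1-t)$ preserves the law of the data and exchanges $T$ and $T'$. Our targets are therefore $B$, $T_-=\min(T,T')$ and $T_+=\max(T,T')$.

Fix $M\ge3$ and $\alpha\ge1$. We use two assumptions, both invariant under reflection.

**(A1)** For every $n$, the numbers $\mu_n(0),\mu_n(1),A_n$ lie in $[1/M,M]$. Moreover, $\|\beta\|\ge1/M$.

**(A2)** For $j=0,1$, the function $G_j(h)=\mathbb P(|t_1-j|\le h)$ satisfies $G_j(\kappa h)\le M\kappa^\alpha G_j(h)$ for all $h>0$ and $\kappa\ge1$.

Individual growth rates may have either sign or vanish. Assumption (A2) implies $G_j(h)\ge h^\alpha/M$ for $h\le1$, and it does not require a density. For suitable $M$, it holds with $\alpha=1$ for densities bounded above and below, and with $\alpha=\max(1,p,q)$ for the $\mathrm{Beta}(p,q)$ law. We write $\Theta_N$ for the set of $(a,\beta,A,G)$ satisfying (A1) and (A2).

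## 3. Model analysis.

### 3.1. *Identifiability and consistency.*

The first result does not use (A2).

**THEOREM 1.** *Consider model (1) under (A1), and suppose that the support of $G$ contains 0 and 1.*

*(a) For every $N\ge1$, the law of $(X_1^1,\dots,X_1^N)$ determines $(a,\beta,A,G)$ within this class, up to reflection.*

*(b) Fix $G$, and let $N=N_D\ge1$ be any sequence along which (A1) holds. For each $S\in\{B,T_-,T_+\}$ there are estimators, depending only on the data and $M$, such that $\hat S-S\to0$ almost surely as $D\to\infty$.*

A large cohort therefore determines the scale even when only one marker is measured and its overdispersion is unknown. Additional markers affect how fast the scale is learned.

### 3.2. *Signal strength estimation.*

Define

$$
N_*=\min(N,D^{2/\alpha}),\qquad L=1+\log\frac{D}{N_*^{\alpha/2}},\qquad r=r_{N,D}=\frac1{L^{3/2}\sqrt{N_*+L}}. \tag{2}
$$

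**THEOREM 2.** *Consider model (1).*

*(a) For every $\eta>0$ there are constants $C,D_0$, depending only on $(M,\alpha,\eta)$, and estimators such that for all $N\ge1$, $D\ge D_0$ and $S\in\{B,T_-,T_+\}$,*

$$
\sup_{\Theta_N}\mathbb P\big(|\hat S-S|>Cr_{N,D}\big)\le\eta .
$$

*(b) Suppose that $M$ exceeds a constant depending only on $\alpha$. There are $c,D_0>0$, depending only on $\alpha$, such that for all $N\ge1$, $D\ge D_0$ and $S\in\{B,T_-,T_+\}$,*

$$
\inf_{\hat S}\sup_{\Theta_N}\mathbb P\big(|\hat S-S|\ge cr_{N,D}\big)\ge\tfrac13 .
$$

The rate has three regimes.

| Number of features | Order of $r_{N,D}$ |
|---|---|
| $1\le N\le\log D$ | $(\log D)^{-2}$ |
| $\log D\le N\le D^{2/\alpha}$ | $N^{-1/2}\{\log(eD/N^{\alpha/2})\}^{-3/2}$ |
| $N\ge D^{2/\alpha}$ | $D^{-1/\alpha}$ |

Features begin to improve the order of the error once their number passes $\log D$. They stop doing so at $D^{2/\alpha}$, where the obstacle becomes the shortage of donors near the ends of the disease. In between, the rate can be faster than $N^{-1/2}$, by a factor as large as $(\log D)^{3/2}$. Part (b) applies to every procedure, including posterior means under any prior.

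The upper bound has three ingredients. We first estimate each shape at a polynomial rate. We then estimate exponential moments of a weighted mean $N^{-1}\sum_nv_n\mu_n(t)$. About $L$ of these moments describe the donors in a window of width $w\asymp\sqrt{L/(N_*+L)}$ at one end, and they locate that end to within $w/L^2\asymp r$. Finally, we choose the weights from a pilot estimate so that the pilot error enters only through its square. This keeps the growing number of unknown coefficients from affecting the rate. For the lower bound, we move one endpoint by order $w/L^2$ while preserving about $L$ moments inside the same window.

### 3.3. *The linear model.*

The argument also gives rates in the setting of Proposition 2 of Agrawal et al. There is no intercept in that setting, and hence no reflection.

**PROPOSITION 1.** *Let $X_d^n=\beta_nt_d+\epsilon_d^n$, with i.i.d. $\mathcal N(0,\phi^2)$ errors independent of the pseudotimes. Assume (A2), and let the unknown $\|\beta\|$ and $\phi$ lie in $[1/M,M]$. For $N\ge\log D$, both parts of Theorem 2 hold over this class with $S\in\{B,T\}$.*

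## 4. Discussion.

Under our assumptions, the scale of a count-based pseudotime model is identifiable from any number of markers. With a fixed panel, however, the worst-case error decreases only like $(\log D)^{-2}$. Polynomial accuracy requires the panel to grow, which gives quantitative support to the recommendation of Agrawal et al. to use many informative features.

The results have limitations. The estimators in Theorem 2 use $M$, $\alpha$ and $\eta$, and we have not optimized their constants for cohorts of realistic size. For $N>\log^3D$ the pilot is a global maximizer of a nonconcave criterion, for which we give no computational guarantee. Laws that concentrate strongly at both ends are covered with $\alpha=1$, but we do not determine the sharp rate over the smaller classes with $\alpha<1$. Proposition 1 makes no claim for $N<\log D$.

## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line. They never depend on $N$, $D$ or the parameter, and $D$ is assumed large. We will use

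$$
1\le L\le1+\log D,\qquad c/D\le r\le C(\log D)^{-2}. \tag{3}
$$

The lower bound on $r$ follows from $N_*^{-1/2}=D^{-1/\alpha}e^{(L-1)/\alpha}$ and $\alpha\ge1$. For the upper bound, either $N_*\le D^{1/\alpha}$ and $L\ge\frac12\log D$, or $r\le D^{-1/(2\alpha)}$.

Dividing $D$ by a fixed number changes $r$ by a bounded factor. We may therefore split the donors into a fixed number of equal blocks. A *fresh* block is one not used in earlier steps.

### A.1. *Shapes and moments.*

This subsection uses only the first sentence of (A1). We consider one feature and drop its index.

Write $x^{\underline k}=x(x-1)\cdots(x-k+1)$. The generating function of (1) gives $\mathbb E[X^{\underline k}\mid t]=(A)_k(\mu(t)/A)^k$, and $\mathbb E[e^{cX}\mid t]\le2$ for small $c$. The second fact implies $\mathbb E[(X^{\underline k})^2\mid t]\le C^k(k!)^2$.

For $A'\in[1/M,M]$ we have $(A')_k\ge k!M^{-k}$. The statistic $U_k(x;A')=x^{\underline k}A'^k/(A')_k$ thus satisfies

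$$
\mathbb E[U_k\mid t]=b_k\mu(t)^k,\qquad \mathbb E[U_k^2\mid t]\le C^k,\qquad b_0=b_1=1,\qquad |b_k-1|\le C^k|A'-A|. \tag{4}
$$

Here $b_k=\prod_{0\le i<k}(1+i/A)/(1+i/A')$, and the last bound follows from $|\log b_k|\le k|\log(A/A')|$.

**LEMMA 1.** *There is an estimator $\hat A\in[1/M,M]$ with $\mathbb E|\hat A-A|\le CD^{-c}$, uniformly over all laws $G$ on $[0,1]$.*

*Proof.* Put $\lambda=\mu(t)/(M^2A)\in[M^{-4},1]$ and $q=1-M^{-4}$. For an integer $J\ge1$, define

$$
Q(A')=\sum_{k=0}^J\binom Jk(-M^{-2})^k\frac{\mathbb EX^{\underline k}}{(A')_k}=\sum_{k=0}^J\binom Jk(-1)^k\frac{(A)_k}{(A')_k}\mathbb E\lambda^k .
$$

Then $Q(A)=\mathbb E(1-\lambda)^J\le q^J$. For $A<A'\le M$, let $Y\sim\mathrm{Beta}(A,A'-A)$ be independent of $t$. Since $\mathbb EY^k=(A)_k/(A')_k$,

$$
Q(A')=\mathbb E(1-Y\lambda)^J\ge\mathbb E(1-Y)^J=\frac{(A'-A)_J}{(A')_J}\ge(A'-A)\frac{(J-1)!}{(M)_J}\ge c(A'-A)J^{-M}.
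$$

Let $\hat Q$ be obtained by using empirical factorial moments. The moment bounds above give $\mathbb E\sup_{[1/M,M]}|\hat Q-Q|\le C^JD^{-1/2}$.

Let $\hat A$ be the largest $A'\in[1/M,M]$ with $\hat Q(A')\le2q^J$, or 1 if there is none. When $\sup|\hat Q-Q|\le q^J$, we have $\hat A\ge A$ and $Q(\hat A)\le3q^J$. By Markov's inequality,

$$
\mathbb E|\hat A-A|\le CJ^Mq^J+M(C/q)^JD^{-1/2}.
$$

Take $J=\lceil c'\log D\rceil$ with $c'$ small. ∎

**LEMMA 2.** *For $k\ge1$, the moment $\mathbb E\mu(t)^k$ can be estimated with mean absolute error at most $C^kD^{-c}$. Both $\mathbb E\rho(t)$ and $\mathbb E\rho(t)^2$ can be estimated with mean absolute error at most $CD^{-c}$.*

*Proof.* For the first claim, average $U_k(X;\hat A)$ over a fresh block and apply (4) and Lemma 1.

For $i=1,2$, the Taylor polynomial of degree $J$ of $(\log x)^i$ at $x=M$ has error at most $Ce^{-cJ}$ on $[1/M,M]$. Its monomial coefficients have absolute sum at most $C^J$. Substituting the moment estimates gives error at most $Ce^{-cJ}+C^JD^{-c}$. Again take $J=\lceil c'\log D\rceil$ with $c'$ small. ∎

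**LEMMA 3.** *For $s\in\mathbb R$ and $A'\in[1/M,M]$, let $\psi(x;s,A')=\sum_{k\ge0}s^kU_k(x;A')/k!$, a finite sum. Then*

$$
\big|e^{-s\mu(t)}\mathbb E[\psi\mid t]-1\big|\le C|A'-A|s^2e^{C|s|},\qquad e^{-2s\mu(t)}\mathbb E[\psi^2\mid t]\le e^{C\min(s^2,|s|)}.
$$

*Proof.* By (4), the series converges in conditional $L^2$, with norm at most $e^{C|s|}$. Its conditional mean differs from $e^{s\mu(t)}$ by $\sum_{k\ge2}(b_k-1)(s\mu(t))^k/k!$, which gives the first bound.

The norm estimate gives the second bound for $|s|\ge1$. For $|s|\le1$, the conditional $L^2$ norm of $\psi-1-sX$ is at most $Cs^2$. Hence $\mathbb E[\psi^2\mid t]\le1+2s\mu(t)+Cs^2\le e^{2s\mu(t)+Cs^2}$. ∎

### A.2. *Proof of Theorem 1.*

(a) By Lemma 1, the law of the data determines each $A_n$. It then determines all the mixed moments

$$
\mathbb E\prod_nU_{k_n}(X^n;A_n)=\mathbb E\prod_n\mu_n(t)^{k_n}.
$$

These determine the law of the bounded vector $(\mu_n(t))_n$, and so the law of $a+\beta t$. The convex hull of the support of this law is the nondegenerate segment joining $a$ and $a+\beta$. Ordering its two ends determines $a$, $\beta$ and $G$.

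(b) Let $k=\lceil\sqrt{\log D}\,\rceil$. The functions $\mu_n$ are monotone and uniformly Lipschitz, and $G_j(h)>0$ for all $h>0$. Hence, uniformly in $n$,

$$
(\mathbb E\mu_n(t)^k)^{1/k}\to\max\mu_n,\qquad(\mathbb E(2M-\mu_n(t))^k)^{1/k}\to2M-\min\mu_n .
$$

Estimate both expectations by Lemma 2 and take positive parts. By $|x^{1/k}-y^{1/k}|\le|x-y|^{1/k}$ and Jensen's inequality, the $k$th roots have mean absolute error at most $CD^{-c/k}\to0$. Clip the resulting estimates of $\max\mu_n$ and $\min\mu_n$ to $[1/M,M]$ and take logarithms. This estimates $\rho_n^+=\max\rho_n$ and $\rho_n^-=\min\rho_n$ consistently in $L^1$, uniformly in $n$.

We have $(\rho_n^+-\rho_n^-)^2=\beta_n^2$. The two numbers $\mathbb E(\rho_n(t)-\rho_n^\pm)^2$ equal $\beta_n^2\,\mathbb Et^2$ and $\beta_n^2\,\mathbb E(1-t)^2$ in some order, and by Lemma 2 they too are estimated consistently in $L^1$, uniformly in $n$. Average over $n$ the estimates of $\beta_n^2$, of the smaller number and of the larger number. Divide the last two averages by the first. We obtain estimators of $B$ and of the minimum and maximum of $\{\mathbb Et^2,\mathbb E(1-t)^2\}$ that are consistent in probability, uniformly in $N$.

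Compute these estimators on $\lfloor\sqrt D\rfloor$ disjoint blocks of size $\lfloor\sqrt D\rfloor$ and take medians. By Hoeffding's inequality, an error above any fixed threshold has probability at most $e^{-c\sqrt D}$ for large $D$. The Borel–Cantelli lemma, together with the strong law for $T$ and $T'$, completes the proof. ∎

### A.3. *The endpoints of a weighted mean.*

Let $\ell=\lceil\alpha\rceil+2$. For an integer $K\ge1$ and $R>0$, put $\theta=K^{-2\alpha-2}$ and

$$
f(y)=\left(\frac{1-\cos(K\arccos y)}{K^2(1-y)}\right)^{\ell},\qquad \Phi(y)=y\Big\{\Big(y-1+\frac R{K^2}\Big)f(y)-\theta\Big\}=\sum_{k=1}^{\ell K}\Phi_ky^k .
$$

Both are polynomials. The coefficients of the $K$th Chebyshev polynomial have absolute sum at most $3^K$, and division by $1-y$ replaces coefficients by their partial sums. Hence $\sum_k|\Phi_k|\le e^{CK}$, with $C$ depending on $R$ and $\alpha$.

**LEMMA 4.** *Let $V\ge0$ satisfy $\mathbb P(V\le\kappa h)\le C_0\kappa^\alpha\mathbb P(V\le h)$ for all $h>0$ and $\kappa\ge1$. There is $R=R(C_0,\alpha)$ such that, for all $K\ge1$ and $w>0$, the variable $y=e^{-V/w}$ satisfies $\mathbb E\Phi(y)\ge\theta\,\mathbb Ey$.*

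*Proof.* Since $\ell-1>\alpha$, summing over dyadic ranges of $V/h$ gives

$$
\mathbb E(1+V/h)^{1-\ell}\le C\,\mathbb P(V\le h)\qquad\text{for all }h>0. \tag{5}
$$

With $y=\cos\vartheta$ we have $f(y)=\{\sin(K\vartheta/2)/(K\sin(\vartheta/2))\}^{2\ell}$. Thus $0\le f\le1$, and $f(y)\ge(2/\pi)^{2\ell}$ when $1-y\le K^{-2}$.

Set $h=w/K^2$ and $p_0=\mathbb P(V\le h)$. Since $1-y\le V/w$, we obtain $\mathbb E[yf(y)]\ge cp_0$.

Next, $f(y)\le\{2/(K^2(1-y))\}^\ell$. If $V\le w$, then $1-y\ge V/(2w)$, so $f(y)\le(4h/V)^\ell$. If $V>w$, then $f(y)\le(4/K^2)^\ell$ and $y\le C(w/V)^\ell$. Together with $yf(y)\le1$, these bounds give $yf(y)\le C(1+V/h)^{-\ell}$. By (5),

$$
\mathbb E[y(1-y)f(y)]\le CK^{-2}p_0,\qquad \mathbb Ey\le C\,\mathbb P(V\le w)\le CK^{2\alpha}p_0 .
$$

Therefore $\mathbb E\Phi(y)-\theta\,\mathbb Ey\ge(cR-C)K^{-2}p_0$, which is nonnegative for large $R$. ∎

For $v\in\mathbb R^N$, let $m_v(t)=N^{-1}\sum_nv_n\mu_n(t)$. Given $C_1\ge1$, call $v$ *admissible* if

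$$
\max_n|v_n|\le C_1,\qquad\max_{[0,1]}|m_v'|\le C_1\min_{[0,1]}|m_v'| .
$$

**PROPOSITION 2.** *Assume (A2) and the first sentence of (A1). For each $H\ge1$ and each deterministic $v$ there is an estimator $\hat m$ such that, if $v$ is admissible,*

$$
\mathbb P\Big(\big|\hat m-\max_{[0,1]}m_v\big|>CHr\Big)\le C\big(H^{-1/2}e^{-L/4}+D^{-c}\big).
$$

*The constants depend only on $(M,\alpha,C_1)$. The same holds for the minimum.*

*Proof.* The minimum is handled by replacing $v$ with $-v$. Write $m=m_v$, $m^*=\max m$ and $V=m^*-m(t)$.

Either $V=0$, or $m$ is strictly monotone and $s|t-j|\le V\le C_1s|t-j|$ for some $s>0$ and $j\in\{0,1\}$. In both cases (A2) gives the hypothesis of Lemma 4 with $C_0=MC_1^\alpha$. Take $R$ from that lemma and an integer $K_0$ with $K_0^2\ge2R$. For a constant $c_0\in(0,1]$ chosen below, put

$$
K=K_0+\lfloor c_0L\rfloor,\qquad w=\min\big(1,H\sqrt{K/N_*}\big),\qquad y=e^{-V/w},\qquad p=\mathbb Ey .
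$$

Then $w/K^2\le CHr$. Since $V\le2C_1M$, the doubling property gives $p\ge e^{-1}\mathbb P(V\le w)\ge cw^\alpha$. Hence

$$
Dp\ge c\min(D,He^L). \tag{6}
$$

*Exponential moments.* Estimate the shapes on one block. By Lemma 1 there is $c_1\in(0,1/2]$ such that $\Delta=N^{-1}\sum_n|\hat A_n-A_n|\le D^{-c_1}$ outside an event of probability at most $CD^{-c_1}$. Condition on such a value of $\hat A$, and define

$$
\Psi(z)=\prod_{n=1}^N\psi(X^n;zv_n/N,\hat A_n).
$$

For $1\le k\le\ell K$, let $\hat\Psi_k$ be the average of $\Psi(k/w)$ over a fresh block.

Each $z=k/w$ satisfies $z\le\ell\max(K,\sqrt{KN})$. It follows that

$$
\min(z^2/N,z)\le\ell^2K,\qquad z/N\le\ell K,\qquad z^2/N\le\ell^2K^2 .
$$

Lemma 3 and conditional independence then give

$$
\big|e^{-zm(t)}\mathbb E[\Psi(z)\mid t]-1\big|\le\exp(\Delta e^{CK})-1,\qquad\mathbb E[\Psi(z)^2\mid t]\le e^{2zm(t)+CK}. \tag{7}
$$

The constants in the finitely many factors $e^{CK}$ of this proof do not depend on $c_0$ or $H$. Choose $c_0$ so small that each such factor is at most a constant times $\min(e^{L/4},D^{c_1/2})$. In particular, $\Delta e^{CK}\le1$ for large $D$.

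Put $\xi_k=e^{-km^*/w}\hat\Psi_k-\mathbb Ey^k$. Using $y^{2k}\le y^k\le y$, then (7) and (6), we find

$$
\mathbb E|\xi_k|\le e^{CK}\big(\sqrt{p/D}+\Delta p\big)\le Cp\,e^{CK}\big(H^{-1/2}e^{-L/2}+D^{-c_1}\big).
$$

Since $\theta^{-1}\sum_k|\Phi_k|\le e^{CK}$, Markov's inequality shows that

$$
\sum_k|\Phi_k||\xi_k|<\theta p \tag{8}
$$

outside an event of probability at most $C(H^{-1/2}e^{-L/4}+D^{-c_1/2})$.

*The estimator.* Let $\hat m$ be the supremum of the $\tau\in\mathbb R$ for which $\sum_k\Phi_ke^{-k\tau/w}\hat\Psi_k>0$, and set $\hat m=0$ if this supremum is not finite. For $\tau\ge m^*$, put $\varrho=e^{(m^*-\tau)/w}\le1$. The sum equals

$$
\mathbb E\Phi(\varrho y)+\sum_k\Phi_k\varrho^k\xi_k,
$$

and under (8) the second term is smaller than $\varrho\theta p$ in absolute value.

At $\varrho=1$ the sum is positive, by Lemma 4. For $\varrho\le1-R/K^2$ we have $\Phi(\varrho y)\le-\theta\varrho y$, so the sum is negative. Consequently

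$$
m^*\le\hat m\le m^*-w\log(1-R/K^2)\le m^*+2Rw/K^2 .\qquad∎
$$

### A.4. *A pilot estimator.*

In this subsection and the next, constants may depend on $\eta$. We discard a fixed number of events. The probability of each can be made an arbitrarily small fraction of $\eta$ by enlarging $H$, $D_0$ or the constants. All bounds hold on the remaining event.

Let $Z$ be the $N\times D$ matrix with entries $Z_{nd}=X_d^n-\mu_n(t_d)$, and put $\varepsilon^2=1/N+1/D$. Latała (2005, Theorem 2) proves that a matrix with independent centered entries satisfies

$$
\mathbb E\|Z\|_{\rm op}\le C\Big\{\max_n\Big(\sum_d\mathbb EZ_{nd}^2\Big)^{1/2}+\max_d\Big(\sum_n\mathbb EZ_{nd}^2\Big)^{1/2}+\Big(\sum_{n,d}\mathbb EZ_{nd}^4\Big)^{1/4}\Big\}.
$$

Applying this conditionally on the pseudotimes, we may assume that

$$
\|Z\|_{\rm op}\le C\varepsilon\sqrt{ND}. \tag{9}
$$

By (2) and (3),

$$
r\ge c(\log D)^{-3}\ \text{ if }N\le\log^3D,\qquad\varepsilon^2\le Cr\ \text{ if }N>\log^3D. \tag{10}
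$$

Also, (A2) gives $\operatorname{Var}(t)\ge c$.

**LEMMA 5.** *Under (A1) and (A2), there are estimators $\tilde a,\tilde\beta$, computed from a fixed fraction of the donors, with $|\tilde a_n|,|\tilde a_n+\tilde\beta_n|\le\log M$ and the following property. With probability at least $1-\eta/2$, either the true parameter or its reflection satisfies*

$$
\|\tilde a-a\|^2+\|\tilde\beta-\beta\|^2\le Cr. \tag{11}
$$

*Proof. Case $N\le\log^3D$.* Apply Proposition 2 to each feature separately, with $v=1$, $C_1=M^2$ and $H=1$. For a single feature, the failure probability is at most $CD^{-c}$ and the rate is $(\log D)^{-2}$. After a union bound, clipping and taking logarithms, we have estimates $\hat\rho_n^\pm$ of $\rho_n^+=\max\rho_n$ and $\rho_n^-=\min\rho_n$, all with error at most $C(\log D)^{-2}$.

Let $n_0$ maximize $\hat\rho_n^+-\hat\rho_n^-$. Then $|\beta_{n_0}|\ge1/(2M)$, and we reflect the true parameter if necessary so that $\beta_{n_0}>0$. For $n\ne n_0$, with $t'$ an independent copy of $t$,

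$$
\operatorname{Cov}(X^n,X^{n_0})=\tfrac12\,\mathbb E\big[(\mu_n(t)-\mu_n(t'))(\mu_{n_0}(t)-\mu_{n_0}(t'))\big].
$$

This has the sign of $\beta_n$ and absolute value at least $c|\beta_n|$. By Chebyshev's inequality, all pairwise empirical covariances have error at most $D^{-1/4}$, outside an event of probability at most $CN^2D^{-1/2}$.

Set $(\tilde a_n,\tilde a_n+\tilde\beta_n)=(\hat\rho_n^-,\hat\rho_n^+)$ if $n=n_0$ or if the empirical covariance with feature $n_0$ is nonnegative. Otherwise use the opposite order. The order can be wrong only when $|\beta_n|\le CD^{-1/4}$. The left side of (11) is therefore at most $C(\log D)^{-4}\le Cr$.

*Case $N>\log^3D$.* On a first block, let $(a^\circ,\beta^\circ,t^\circ)$ maximize

$$
\sum_{n,d}\big(X_d^n\rho_{nd}^\circ-e^{\rho_{nd}^\circ}\big),\qquad\rho_{nd}^\circ=a_n^\circ+\beta_n^\circ t_d^\circ,
$$

subject to $t_d^\circ\in[0,1]$ and the constraints that (A1) places on $(a^\circ,\beta^\circ)$. The matrix $\Gamma=(\rho_{nd}^\circ-\rho_n(t_d))$ has rank at most 4. Comparison with the true parameter and strong convexity of the exponential give

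$$
\frac{\|\Gamma\|_F^2}{2M}\le\sum_{n,d}Z_{nd}\Gamma_{nd}\le2\|Z\|_{\rm op}\|\Gamma\|_F .
$$

By (9), $\|\Gamma\|_F\le C\varepsilon\sqrt{ND}$.

Let $\bar t_1$ and $s_1^2$ be the mean and variance of the true pseudotimes in this block. We may assume $s_1^2\ge c$. For $j=0,1$, the weights $\omega_{dj}=1+(j-\bar t_1)(t_d-\bar t_1)/s_1^2$ are bounded by a constant $C_2$. The block averages of $\omega_{dj}$ and $\omega_{dj}t_d$ are 1 and $j$. Let $u_j\in[-C_2,C_2]$ be the block average of $\omega_{dj}t_d^\circ$. Averaging the columns of $\Gamma$ with these weights and applying Cauchy–Schwarz yields

$$
\|a^\circ+u_j\beta^\circ-(a+j\beta)\|\le C\varepsilon,\qquad j=0,1. \tag{12}
$$

In particular, $\|\beta-(u_1-u_0)\beta^\circ\|\le C\varepsilon$, so $|u_1-u_0|\ge c$. Reflect the true parameter if necessary so that $u_1>u_0$. For $v=\beta^\circ$,

$$
C\ge m_v'(t)=\frac1N\sum_n\beta_n^\circ\beta_n\mu_n(t)\ge(u_1-u_0)M^{-3}-C\varepsilon\ge c .
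$$

Thus $v$ is admissible. Proposition 2, applied on a fresh block conditionally on the first, gives estimates $\hat m_j$ of $m_v(j)$ with error at most $Cr$.

The known function $g(u)=N^{-1}\sum_n\beta_n^\circ e^{a_n^\circ+\beta_n^\circ u}$ has $g'\ge c$ on $[-C_2,C_2]$. By (12), $|g(u_j)-m_v(j)|\le C\varepsilon$. The minimizer $\tilde u_j$ of $|g(u)-\hat m_j|$ on this interval therefore satisfies $|\tilde u_j-u_j|\le C(\varepsilon+r)$.

For $j=0,1$, define $\tilde a+j\tilde\beta$ by clipping the coordinates of $a^\circ+\tilde u_j\beta^\circ$ to $[-\log M,\log M]$. By (12) and (10), the left side of (11) is at most $C(\varepsilon+r)^2\le Cr$. ∎

### A.5. *Proof of Theorem 2(a).*

Orient the true parameter so that (11) holds.

*Estimation of $B$.* For $j=0,1$, put $v_n^j=\tilde\beta_n\exp(-\tilde a_n-j\tilde\beta_n)$. By (11),

$$
C\ge m_{v^j}'(t)\ge M^{-2}\|\beta\|^2-C\sqrt r\ge c .
$$

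Both weight vectors are thus admissible, and on a fresh block Proposition 2 estimates $m_{v^0}(0)=\min m_{v^0}$ and $m_{v^1}(1)=\max m_{v^1}$ to within $Cr$. Subtract $N^{-1}\sum_n\tilde\beta_n$ from these estimates and call the results $\hat\gamma_0$ and $\hat\gamma_1$.

We have $m_{v^j}(j)=N^{-1}\sum_n\tilde\beta_n\exp\{a_n-\tilde a_n+j(\beta_n-\tilde\beta_n)\}$, and the exponents are bounded. A Taylor expansion and (11) give

$$
\hat\gamma_j=\langle\tilde\beta,\,a-\tilde a+j(\beta-\tilde\beta)\rangle+O(r). \tag{13}
$$

Therefore

$$
\hat B:=\|\tilde\beta\|^2+2(\hat\gamma_1-\hat\gamma_0)=B-\|\beta-\tilde\beta\|^2+O(r)=B+O(r).
$$

*Reduction for $T$.* Let $\bar t=D^{-1}\sum_dt_d$ and $W=D^{-1}\sum_d\|a+\beta t_d-\tilde a\|^2$, where the sums run over all donors. By (11) and (13),

$$
W=BT+2\bar t\,\hat\gamma_0+O(r),\qquad\hat\gamma_0=O(\sqrt r).
$$

It suffices to construct estimators with

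$$
\hat W=W+O(r),\qquad\hat t=\bar t+O(\sqrt r). \tag{14}
$$

Indeed, $\hat T=(\hat W-2\hat t\hat\gamma_0)/\hat B$ then equals $T+O(r)$. The same construction from the reflected pilot $(\tilde a+\tilde\beta,-\tilde\beta)$ estimates $T'$. Sorting the two estimates gives $\hat T_-$ and $\hat T_+$.

*Proof of (14) for $N\le\log^3D$.* Let $\hat e_{ni}$ be the estimate of $\mathbb E\rho_n(t)^i$ from Lemma 2. Take

$$
\hat W=\frac1N\sum_n(\hat e_{n2}-2\tilde a_n\hat e_{n1}+\tilde a_n^2),\qquad\hat t=\frac{\langle\tilde\beta,\hat e_{\cdot1}-\tilde a\rangle}{\|\tilde\beta\|^2}.
$$

The average absolute error of the $\hat e_{ni}$ is $O(D^{-c})$. The first two empirical moments of $t$ are within $O(D^{-1/2})$ of their expectations. Now (14) follows from (10) and (11).

*Proof of (14) for $N>\log^3D$.* The function $\tilde g(t)=N^{-1}\sum_n\tilde\beta_ne^{\tilde a_n+\tilde\beta_nt}$ has derivative at least $c$ on $[0,1]$. For every donor, let $\tilde t_d\in[0,1]$ minimize $|\tilde g(t)-\langle\tilde\beta,X_d\rangle|$. Writing $Z_d$ for the $d$th column of $Z$, we get

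$$
c|\tilde t_d-t_d|\le2|\tilde g(t_d)-\langle\tilde\beta,X_d\rangle|\le C\sqrt r+2|\langle\tilde\beta,Z_d\rangle| .
$$

By (9) and (10),

$$
\frac1D\sum_d(\tilde t_d-t_d)^2\le Cr+\frac{C\|Z\|_{\rm op}^2}{ND}\le Cr. \tag{15}
$$

This step needs no independence between $\tilde\beta$ and $Z$. We can thus take $\hat t=D^{-1}\sum_d\tilde t_d$. With $\tilde\rho_{nd}=\tilde a_n+\tilde\beta_n\tilde t_d$, define

$$
\hat W=\frac1{ND}\sum_{n,d}\Big\{(\tilde\beta_n\tilde t_d)^2+2\tilde\beta_n\tilde t_d\big(X_d^ne^{-\tilde\rho_{nd}}-1\big)\Big\}.
$$

If $X_d^n$ is replaced by $\mu_n(t_d)$, the summand becomes $(\rho_n(t_d)-\tilde a_n)^2+O((\rho_n(t_d)-\tilde\rho_{nd})^2)$. By (11) and (15),

$$
\hat W=W+O(r)+\frac2{ND}\sum_{n,d}Z_{nd}\tilde F_{nd},\qquad\tilde F_{nd}=\tilde\beta_n\tilde t_de^{-\tilde\rho_{nd}}=\sum_{k\ge0}\frac{(-1)^k}{k!}\big(\tilde\beta_n^{k+1}e^{-\tilde a_n}\big)\tilde t_d^{\,k+1}.
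$$

Let $F$ be the same matrix formed from the true $(a,\beta,t)$. Each term of the series has rank one. Comparing the two series term by term with (11) and (15) bounds the nuclear norm:

$$
\|\tilde F-F\|_*\le\sum_{k\ge0}\frac{C^{k+1}}{k!}\sqrt{rND}\le C\sqrt{rND}.
$$

By (9), replacing $\tilde F$ with $F$ changes the noise term by at most $C\varepsilon\sqrt r\le Cr$.

Finally, for each of the two orientations, $(ND)^{-1}\sum Z_{nd}F_{nd}$ is centered given the pseudotimes. Its standard deviation is at most $C(ND)^{-1/2}\le C\varepsilon^2\le Cr$. Chebyshev's inequality, applied to both orientations, proves (14). ∎

### A.6. *Proof of Theorem 2(b).*

Let $\nu$ be the law with density $\alpha x^{\alpha-1}$ on $[0,1]$.

**LEMMA 6.** *There is $c_2=c_2(\alpha)\in(0,1)$ with the following property. For every integer $K\ge1$, with $\zeta=c_2/K^2$, there is a function $g$ with $|g|\le1/2$ such that $(1+g)\mathbf 1_{[\zeta,1]}\,\nu$ and $\nu$ have the same moments of orders $0,\dots,K$.*

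*Proof.* The orthonormal polynomials of $\nu$ are $q_k(x)=\sqrt{(2k+\alpha)/\alpha}\,P_k^{(\alpha-1,0)}(1-2x)$. For $\alpha\ge1$, the Jacobi polynomial satisfies $\max_{[-1,1]}|P_k^{(\alpha-1,0)}|=\binom{k+\alpha-1}{k}$ (Szegő, 1975, Theorem 7.32.1). Expanding a polynomial $q$ of degree at most $K$ in this basis gives

$$
\max_{[0,1]}|q|\le\sum_{k\le K}\max_{[0,1]}q_k^2\int|q|\,d\nu\le CK^{2\alpha}\int|q|\,d\nu .
$$

For small $c_2$ it follows that $\int_0^\zeta|q|\,d\nu\le\frac13\int_0^1|q|\,d\nu$. Hence $|\int_0^\zeta q\,d\nu|\le\frac12\int_\zeta^1|q|\,d\nu$.

By the Hahn–Banach theorem, the functional $q\mapsto\int_0^\zeta q\,d\nu$ extends to $L^1([\zeta,1],\nu)$ with norm at most $1/2$. Let $g$ represent the extension. ∎

*The two hypotheses.* With $C_3=C_3(\alpha)\ge2$ chosen below, put

$$
w=\sqrt{\frac L{N_*+L}},\qquad s=\frac w{20},\qquad K=\lceil C_3L\rceil,\qquad\delta=\frac{c_2s}{K^2}\asymp r .
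$$

Let $\nu_0=\frac12\nu+\frac12\mathrm{Unif}[\frac12,1]$. Its restriction to $[0,s]$ is a rescaled copy of $\nu$ with mass $s^\alpha/2$. Modify this restriction as in Lemma 6, and call the resulting law $\nu_1$. Then $\nu_1$ has support $[\delta,1]$, agrees with $\nu_0$ on $(s,1]$, and has the same moments as $\nu_0$ up to order $K$.

Under hypothesis $i\in\{0,1\}$, each donor draws $u\sim\nu_i$ and has $N$ independent counts with mean $e^u$ and shape 1. Both hypotheses are instances of (1):

- for $i=0$, take $t=u$, $a_n=0$ and $\beta_n=1$;
- for $i=1$, take $t=(u-\delta)/(1-\delta)$, $a_n=\delta$ and $\beta_n=1-\delta$.

Both satisfy (A1). The density of $t$ is comparable to $(i\delta+t)^{\alpha-1}$, with constants depending only on $\alpha$. The inequality $(i\delta+\kappa t)^{\alpha-1}\le\kappa^{\alpha-1}(i\delta+t)^{\alpha-1}$ gives the doubling condition at 0, and $G_1(h)\asymp\min(h,1)$ gives it at 1. So (A2) holds once $M$ exceeds a constant depending on $\alpha$.

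*Closeness of the data.* The conditional law of one donor's counts is $p(x\mid u)=\prod_ne^{ux_n}(1+e^u)^{-x_n-1}$. For complex $u$ with $|u|\le1$,

$$
|1+e^u|\ge\operatorname{Re}\big(e^{-\mathrm i\operatorname{Im}u}(1+e^u)\big)=\cos(\operatorname{Im}u)+|e^u| .
$$

Summing geometric series, we obtain

$$
\sum_x|p(x\mid u)|=(|1+e^u|-|e^u|)^{-N}\le(\cos\operatorname{Im}u)^{-N}\le e^{N|u|^2}. \tag{16}
$$

Write $p(x\mid u)=\sum_kp_k(x)u^k$. Cauchy's formula on $|u|=w$ gives $\sum_x|p_k(x)|\le w^{-k}e^{Nw^2}$. The measure $\nu_0-\nu_1$ is carried by $[0,s]$, has total variation norm at most $s^\alpha$, and annihilates polynomials of degree at most $K$. Therefore

$$
\Lambda:=\sum_x\Big|\int p(x\mid u)\,d(\nu_0-\nu_1)(u)\Big|\le s^\alpha\min\big(1,e^{Nw^2}20^{-K}\big).
$$

Since $w^2\le L/N_*$, we have $Ds^\alpha\le L^{\alpha/2}e^{L-1}/20$. If $N>N_*$, then $L=1$ and $D\Lambda\le1/20$. If $N=N_*$, then $Nw^2\le L$, and again $D\Lambda\le1/20$ for large $C_3$.

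*Separation of the targets.* Since $T_\pm$ are random, we couple the two experiments, independently over donors. With probability $1-s^\alpha/2$, use a common value $u^{(0)}=u^{(1)}>s$ and common counts. Otherwise, maximally couple the two laws of the counts given $u\le s$, and then draw $u^{(0)},u^{(1)}\in[0,s]$ from their conditional laws given the counts. The two data sets coincide with probability at least $1-D\Lambda\ge19/20$.

For $k=1,2$, the difference $(u^{(0)})^k-(u^{(1)})^k$ has mean zero and variance at most $s^2$. Its average over donors is $O_P(sD^{-1/2})=o_P(\delta)$, because $s/\delta\le C\log^2D$. Here and below, limits are taken as $D\to\infty$ and are uniform in $N$.

Under hypothesis 1, $t=u-\delta(1-u)+O(\delta^2)$. Consequently $B^{(1)}-B^{(0)}=-2\delta+\delta^2$, and

$$
T^{(1)}-T^{(0)}=-2\delta\{\mathbb E_{\nu_0}u(1-u)+o_P(1)\},\qquad T'^{(1)}-T'^{(0)}=2\delta\{\mathbb E_{\nu_0}(1-u)^2+o_P(1)\}.
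$$

Moreover, $T-T'=2\bar t-1$ and $\mathbb E_{\nu_0}u\ge5/8$. Hence $(T_+,T_-)=(T,T')$ under both hypotheses, with probability tending to one.

For large $D$, then, with probability at least $2/3$ the data coincide while the two values of each target differ by at least $2cr$. Any estimator must therefore have error at least $cr$ with probability at least $1/3$ under one of the hypotheses. ∎

### A.7. *Proof of Proposition 1.*

Let $\bar X$ be the mean data vector of a first block, and let $\bar t_1$ be the mean pseudotime of that block. Put $v=\bar X/\|\bar X\|$. We have $\|\bar X-\bar t_1\beta\|=O_P(D^{-1/2})$, and $\bar t_1\ge c$ with probability tending to one. Hence $\|v-\beta/\|\beta\|\|^2=O_P(1/D)$, and

$$
\langle v,\beta\rangle=\|\beta\|+O_P(1/D).
$$

Let $\hat\phi^2$ be the average of $\frac N{N-1}(\|X_d\|^2-\langle v,X_d\rangle^2)$ over a second block. This is a normalized sum of squares in the $N-1$ directions orthogonal to $v$, where the signal has squared norm $O_P(1/D)$. Thus

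$$
\hat\phi^2-\phi^2=O_P\big(D^{-1}+(ND)^{-1/2}\big),
$$

which is both $O_P(r)$ and $O_P(D^{-1/2})$.

On a third block, repeat the proof of Proposition 2 with

$$
m(t)=\langle v,\beta\rangle t,\qquad\Psi(z)=\exp\{z\langle v,X\rangle-z^2\hat\phi^2/(2N)\},\qquad\Delta=|\hat\phi^2-\phi^2| .
$$

Since $N\ge\log D$, we have $K\le2N$ for large $D$, and so $z^2/N\le2\ell^2K$. The Gaussian moment generating function now gives (7). The remainder of that proof uses the observation model only through (7). It therefore estimates $\max m=\langle v,\beta\rangle$ with error $O_P(r)$, and by (3) this gives $B$ with the same error.

The statistic $(ND)^{-1}\sum_{n,d}(X_d^n)^2-\hat\phi^2$ estimates $BT$ with error $O_P(r)$. Division by the estimate of $B$ gives $T$.

For the lower bound, use $\nu_0$ and $\nu_1$ from Section A.6 with independent $\mathcal N(1-u,1)$ features. Under hypothesis $i$, take $\beta_n=1-i\delta$ and $t=(1-u)/(1-i\delta)$. Inequality (16) is replaced by $\int|p(x\mid u)|\,dx=e^{N(\operatorname{Im}u)^2/2}$. The rest of the argument is unchanged, with $T$ in the role of $T'$. ∎
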